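# The price of ground truth in crowdsourcing: a harmonic-mean law

Claude

*Autonomous unpublished manuscript*

**Abstract** Judging a worker or a classifier calls for ground-truth labels, and a majority vote of fixed size is a biased substitute for them. We determine how many crowd votes are needed in their place. Suppose that votes are drawn independently from a pool whose most likely answer is correct, by an unknown margin $\theta$ that varies between tasks. For $\theta>0$ we construct an exactly unbiased label with expected cost and variance $O(1/\theta)$, although deciding a binary label takes order $1/\theta^2$ votes. With $m$ random tasks and $B$ sequentially requested votes, one procedure evaluates all classifiers in a class of VC dimension $d$ with error of order $\mathbb E\min\{1,\sqrt{d/m}+\theta^{-1}\sqrt{d/B}\}$. It knows nothing about the margins, yet it is minimax optimal up to an absolute constant for every margin distribution. For large budgets, one ground-truth label is thus worth order $(\mathbb E\theta^{-1})^2$ votes. The same formula gives the optimal resolution for eliminating low-quality workers. Finally, we consider binary labels and arbitrarily related workers, near a known reference distribution. There the cost of judging a worker is determined by the area under the optimal label-error curve, up to a logarithmic factor and a constant rescaling of the tolerance.

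**Keywords** crowdsourcing, label quality, worker elimination, instance-dependent noise, Tsybakov condition, minimax rate

## 1 Introduction

Crowdsourcing supplies labels for machine learning at low cost. Individual workers make mistakes, so the taskmaster usually shows each task to several of them and keeps the majority answer [1,2]. These answers are then treated as ground truth when models are trained and when workers are judged.

Tasks differ in difficulty, however, and the majority is often wrong on the hardest ones. Its errors may coincide with those of the worker or model under review. The resulting bias does not shrink as more tasks are added, while labeling every hard task reliably can be very expensive. We ask how many votes are really needed to do the work of ground-truth labels.

### 1.1 Prior work

Our starting point is the analysis of Wang and Zhou [3]. They let a worker's sensitivity and specificity depend on the task, described the hard tasks by a Tsybakov condition, and bounded the error of majority voting. They then gave a conservative and an aggressive condition for eliminating workers whose accuracy is at most $1/2$. The two conditions are separated by a gap of the order of the majority's error bound, however many tasks a worker completes. They named relationships among workers as a direction for further study.

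When error rates do not depend on the task, worker quality can be estimated in the model of Dawid and Skene [4], and known noise rates can be removed from a loss function [5]. For tasks of varying difficulty, Chen et al. [6] and Khetan and Oh [7] studied adaptive allocation with the aim of recovering the individual labels. In [7], collective difficulty is measured by $\mathbb E\theta^{-2}$, where $\theta$ is the margin of a task. Work on learning from crowds often assumes that the truth lies in the hypothesis class [8,9].

Three results on estimating a single proportion are closest to ours. Suppose that the labels are binary.

- Lin et al. [10], building on work of Zhang and Amini cited there, found the minimax error when each of $m$ tasks gets exactly $N$ votes. With Tsybakov exponent $\gamma$ it has order $m^{-1/2}+(N\min\{N,\ln(em)\})^{-\gamma/2}$. A budget $B=Nm$ thus yields at best $B^{-\gamma/(2+2\gamma)}$, up to logarithms.
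- Lee and Valiant [11] found the optimal adaptive budget when all margins exceed a known gap. It grows as the inverse square of that gap. They also constructed an unbiased estimator in this setting.
- In nested simulation, Giles and Haji-Ali [12] combined multilevel Monte Carlo [13] with adaptive sampling [14]. They reached error $\epsilon$ at cost $O(\epsilon^{-2}\ln^2(1/\epsilon))$ when the margin has a bounded density near zero.

### 1.2 Our focus and contributions

We assume no gap, no regularity of the margin distribution and no relation between the truth and the hypothesis class. Our first three results concern independent votes from a pool whose most likely answer is correct.

1. We construct a signed label whose expectation is exactly the ground truth whenever $\theta>0$. Its expected cost and variance are $O(1/\theta)$, for any number of classes (Theorem 1).
2. One procedure, with no knowledge of the margins, attains the minimax error for evaluating and learning classifiers under every margin distribution. It also reports a valid error bound (Theorems 2 and 3). Bounded average redundancy gives the same rate as ground-truth labels if and only if $\mathbb E\theta^{-1}<\infty$.
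3. We reduce the gap between conservative and aggressive elimination to its minimax order (Theorem 4).

Our last result allows arbitrary relationships among workers, and lets the taskmaster choose whom to ask. For binary labels and a known reference distribution, it shows that the two problems of [3] are nearly equivalent. Labeling rules yield an elimination rule, and every elimination rule yields labeling rules (Theorem 5).

Several tools are borrowed. Removing bias by random truncation follows [15,16], and our stopping rule produces sample sizes of the kind used in [12]. Our pilot stage follows [17]. Splitting a divergence into single-task terms follows [11]. The duality argument in Theorem 5 is in the tradition of [11,18] and of the hard-core lemma [19], and the upper bound in that theorem is standard multilevel Monte Carlo.

Section 2 sets up the model. Section 3 studies label quality, Section 4 studies elimination, and Section 5 concludes. Auxiliary lemmas are in Appendix A.

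## 2 Preliminaries

A task is a triple $t=(x,y,p)$. The taskmaster sees only $x\in\mathcal X$, which contains the features and any answers already given by workers under review. The ground truth $y$ lies in a finite set $\mathcal Y$ and need not be determined by $x$. The distribution $p$ on $\mathcal Y$ is that of the answer of a randomly selected worker, which we call a *vote*.

Given the tasks, all votes are independent. This holds, for example, when workers are drawn with replacement from a pool with fixed opinions. The pool may contain spammers, adversaries and workers who copy one another.

The *margin* of a task is
$$\theta=p(y)-\max_{l\ne y}p(l).$$
Until Subsection 4.2 we assume that $\theta\ge0$. If this fails on a fraction $\eta$ of the tasks, our estimates refer to the most likely answer, and their error with respect to the truth grows by at most $\eta$. In the two-coin model of [3], $(1+\theta)/2$ is the crowd's mean sensitivity on a positive task and its mean specificity on a negative task.

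A *procedure* receives $m$ independent tasks from an unknown distribution $P$ and requests at most $B\ge1$ votes. It may be randomized, and each request may depend on everything seen so far. The accuracy of a worker or classifier $w:\mathcal X\to\mathcal Y$ is $A(w)=P(w(x)=y)$.

Throughout, $0<\delta\le1/4$ and $L=\ln(1/\delta)$. The letter $C$ denotes absolute constants, and $e_l$ is the unit vector of the label $l$. For $D>0$, define
$$\Psi(D)=\mathbb E\min\left\{1,\ \sqrt{\frac Dm}+\frac1\theta\sqrt{\frac DB}\right\},\tag{1}$$
where $1/0=\infty$. This function is nondecreasing and subadditive, and $\Psi(\kappa D)\le\sqrt\kappa\,\Psi(D)$ for $\kappa\ge1$.

## 3 Theoretical analysis on label quality

### 3.1 An unbiased label for a single task

Fix a task. After $n$ votes, the *leader* is the most frequent label, with ties broken by a fixed order (also when $n=0$). Let $\Delta_n$ be the difference between the two largest counts, and put
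$$Q_0=1,\qquad Q_n=\sqrt n+\frac{\Delta_n^2}{\sqrt n},\qquad \tau(r)=\min\{n\ge0:Q_n\ge r\}.$$
Let $\widehat y(r)$ be the leader at time $\tau(r)$.

The rule has two parameters: a cap $K\in\{1,2,\dots,\infty\}$ and a real number $0<\lambda\le K$. Draw $U$ uniformly from $(0,1)$, set $R=\min\{\lambda/U,K\}$, request $\tau(R)$ votes, and return
$$\widetilde y=e_{\widehat y(R)}+\frac1\lambda\int_\lambda^R\big(e_{\widehat y(R)}-e_{\widehat y(r)}\big)\,dr.\tag{2}$$
The integral is a finite sum that can be computed from these votes. The coordinates of $\widetilde y$ add up to one. The final leader has weight at least one, and labels that it overtook may have negative weights.

**Theorem 1.** Let $\theta\ge0$ and suppose that $a=\min\{K,1/\theta\}$ is finite. Then
$$\mathbb E\,\tau(R)\le C\lambda a,\qquad \mathbb E\|\widetilde y-e_y\|_1^2\le\frac{Ca}\lambda,\qquad \|\mathbb E\widetilde y-e_y\|_1\le\frac{Ca}K.$$
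Moreover, $\tau(R)\le K^2$ and $\|\widetilde y-e_y\|_1\le2K/\lambda$ always. In particular, if $\theta>0$, $K=\infty$ and $\lambda=1$, then $\mathbb E\widetilde y=e_y$, and both the expected cost and the mean squared error are at most $C/\theta$.

*Proof.* We use the fluctuation $Z_n$ of Lemma 1. Let $G$ be the supremum of $Q_n$ over the times $n$ at which the leader is wrong, with $G=0$ if there are none. Then $\widehat y(r)=y$ for all $r>G$.

Suppose that $\theta>0$, that $k$ is a power of two, and that the leader is wrong at some $n\in[k,2k)$. By Lemma 1,
$$Z_{2k}\ge k\theta\quad\text{and}\quad Q_n\le\sqrt{2k}+Z_{2k}^2/\sqrt k.\tag{3}$$
Since $\mathbb I(Z_{2k}\ge k\theta)\le\min\{1,Z_{2k}^2/(k\theta)^2\}$, the moment bounds of Lemma 1 give
$$\mathbb EG\le1+C\sum_{k=1,2,4,\dots}\sqrt k\,\min\Big\{1,\frac1{k\theta^2}\Big\}\le\frac C\theta.$$
Hence $\mathbb E\min\{G,K\}\le Ca$. This last bound is trivial when $\theta=0$.

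*Mean squared error.* If $R\le G$, then (2) gives $\|\widetilde y-e_y\|_1\le2+2(R-\lambda)/\lambda=2R/\lambda$. If $R>G$, then $\widehat y(R)=y$ and the integrand vanishes for $r>G$. In both cases,
$$\|\widetilde y-e_y\|_1\le2\min\{R,G\}/\lambda.$$
For every $b\ge0$ we have $\mathbb E\min\{1/U,b\}^2\le2b$. Therefore $\mathbb E\|\widetilde y-e_y\|_1^2\le8\,\mathbb E\min\{G,K\}/\lambda\le Ca/\lambda$.

*Bias.* Fix the infinite sequence of votes and let $\phi(r)=e_{\widehat y(\min\{r,K\})}$, which is eventually constant almost surely. The variable $\rho=\lambda/U$ has density $\lambda/\rho^2$ on $[\lambda,\infty)$, and $\lambda\widetilde y=\rho\phi(\rho)-\int_\lambda^\rho\phi(r)\,dr$. Thus
$$\mathbb E_U\widetilde y=\int_\lambda^\infty\frac{d}{d\rho}\left(\frac1\rho\int_\lambda^\rho\phi(r)\,dr\right)d\rho=\lim_{r\to\infty}\phi(r).$$
For $K=\infty$ the limit is $e_y$. Otherwise it is $e_{\widehat y(K)}$, so the bias is at most $2\Pr(G\ge K)\le Ca/K$.

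*Cost.* Vote $n+1$ is requested only if $Q_n<R$. This requires $n<K^2$, and given the votes it has probability at most $\lambda/Q_n$. Let $n\ge1$ and $\theta>0$. If $Z_n\le n\theta/2$, then $Q_n\ge n^{3/2}\theta^2/4$. The complementary event has probability at most $28/(n\theta^2)$. As $Q_n\ge\sqrt n$ for every $\theta$, we obtain
$$\mathbb E\,\tau(R)\le\lambda+\lambda\sum_{1\le n<K^2}\frac1{\sqrt n}\min\Big\{1,\frac{32}{n\theta^2}\Big\}\le C\lambda a.\qquad\square$$

With $K=\infty$, Theorem 1 corrects every loss function at once. The sum $\sum_l\widetilde y(l)\,\mathrm{loss}(x,l)$ is unbiased for the true loss, although the noise depends on the task and is never estimated. A hard task is seldom followed to the end. When it is, the weights compensate for the occasions on which it would have been abandoned.

### 3.2 Arbitrary distributions of task difficulty

The best choice of $\lambda$ depends on the unknown margins, and a short pilot finds it. Given an integer $d\ge1$, let
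$$D=d+L,\qquad K=\big\lfloor\sqrt{B/(C_0D)}\big\rfloor.$$
Here $C_0$, and $C_1$ below, are large absolute constants. If $K=0$ or $D\ge m$, return arbitrary unit vectors and $\widehat\epsilon=1$. Otherwise proceed as follows.

1. Pick one of the $m$ tasks uniformly at random. Request fresh votes until $\Delta_n\ge K$ or $n=K^2$. Repeat, with replacement, until the completed repetitions have used at least $5DK^2$ votes. Let $J$ be their number, and put $M=\min\{J,m\}$.
2. Independently for each task, compute $\widetilde y_i$ from fresh votes by (2), with cap $K$ and $\lambda=KM/m$. Abort with arbitrary output if this step would exceed $B/2$ votes.
3. Return $\widetilde y_1,\dots,\widetilde y_m$ and $\widehat\epsilon=C_1\big(D/J+\sqrt{D/m}\big)$.

For $F\subseteq\mathcal X\times\mathcal Y$, write $P(F)=P((x,y)\in F)$ and
$$\widetilde P(F)=\frac1m\sum_{i=1}^m\sum_{l\in\mathcal Y}\widetilde y_i(l)\,\mathbb I\big((x_i,l)\in F\big).$$

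**Theorem 2.** The procedure uses at most $B$ votes. Let $P$ be any task distribution with $\theta\ge0$, and let $\mathcal F$ be a countable class of measurable sets with VC dimension at most $d$. With probability at least $1-\delta$,
$$\sup_{F\in\mathcal F}|\widetilde P(F)-P(F)|\ \le\ \widehat\epsilon\ \le\ C\,\Psi(d+L).$$

*Proof.* If $K=0$ or $D\ge m$, then $\Psi(D)\ge C_0^{-1/2}$ and the claim is trivial. Otherwise Step 1 uses at most $6DK^2\le B/2$ votes, so the budget is respected. We will discard six events, each of probability at most $e^{-2D}\le\delta/7$.

Condition on the tasks. Put $a_i=\min\{K,1/\theta_i\}$ and $\psi=\sum_ia_i/(mK)$. The lengths of the repetitions in Step 1, divided by $K^2$, are i.i.d. in $[0,1]$. By Lemma 2, their mean $\mu$ lies between $\psi/200$ and $C\psi$.

Apply Lemma 3(a) with $s=2D$. Outside two events, the first $\lfloor D/\mu\rfloor$ normalized lengths sum to at most $4D$, and the first $\lceil14D/\mu\rceil$ sum to at least $5D$. Hence $D/\mu<J\le15D/\mu$, so that
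$$\psi/C\le D/J\le C\psi,\qquad\text{and in particular}\qquad M\psi\le CD.\tag{4}$$

Now condition also on the pilot, and consider Step 2 without the abort. By Theorem 1, each task costs at most $K^2$ votes, and the expected total is at most $C\lambda mK\psi\le CDK^2$. By Lemma 3(a), the total is at most $CDK^2$ outside a third event. The constants so far do not depend on $C_0$, so for large $C_0$ no abort occurs.

Regard $\nu_i=\widetilde y_i-e_{y_i}$ as a signed measure on $\{x_i\}\times\mathcal Y$. Theorem 1 and (4) give
$$\|\nu_i\|_1\le\frac{2m}M,\qquad\sum_i\mathbb E\|\nu_i\|_1^2\le\frac{CDm^2}{M^2},\qquad\sum_i\|\mathbb E\nu_i\|_1\le\frac{CDm}M.$$
Let $P_m$ be the empirical distribution of the pairs $(x_i,y_i)$. By Lemma 3(b), outside a fourth event,
$$\sup_F|\widetilde P(F)-P_m(F)|\le CD/M\le C(D/J+D/m).$$
Next apply Lemma 3(b), without conditioning, to the point masses at $(x_i,y_i)$. Outside a fifth event, $\sup_F|P_m(F)-P(F)|\le C\sqrt{D/m}$. This proves the first inequality for large $C_1$.

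Finally, $K\ge\frac12\sqrt{B/(C_0D)}$ implies $\mathbb E\psi\le C\Psi(D)$. By Lemma 3(a), $\psi\le2\mathbb E\psi+2D/m$ outside a sixth event. The second inequality follows from (4) and $D/m\le\sqrt{D/m}\le\Psi(D)$. $\square$

For a worker or classifier $w$, define the corrected accuracy
$$\widetilde A(w)=\frac1m\sum_{i=1}^m\widetilde y_i(w(x_i)).$$
Let $\mathcal H$ be a countable class of binary classifiers with VC dimension $d$. The sets $\{(x,y):w(x)=y\}$, $w\in\mathcal H$, also have VC dimension $d$. With probability at least $1-\delta$, a maximizer of $\widetilde A$ therefore has true accuracy within $C\Psi(d+L)$ of the best in $\mathcal H$. The next result shows that there is no margin distribution for which this can be improved.

**Theorem 3.** Let $\pi$ be any distribution on $[0,1]$, and let $\mathcal H$ be a class of binary classifiers with VC dimension $d\ge1$. Consider any procedure that outputs a classifier $\widehat w$, even one that is told the margin of every task. There is a task distribution with $\theta\sim\pi$ under which, with probability greater than $\delta$,
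$$\sup_{w\in\mathcal H}A(w)-A(\widehat w)\ge\Psi(d+L)/100.$$

*Proof.* Write the labels as $\pm1$. For an integer $q\ge1$ and a number $D>0$, put
$$g(\theta)=\tfrac1{10}\min\big\{1,\sqrt{D/m}+\theta^{-1}\sqrt{D/B}\big\},$$
so that $\mathbb Eg=\Psi(D)/10$. For $\sigma\in\{\pm1\}^q$, define $P_\sigma$ as follows. The visible part of a task consists of a uniform index $j\le q$ and an independent margin $\theta\sim\pi$. The label has conditional mean $b=\sigma_jg(\theta)$, and each vote is correct with probability $(1+\theta)/2$.

Let $\mathbb P_\sigma$ be the law of the transcript, and let $\sigma^j$ be $\sigma$ with coordinate $j$ reversed. We claim that
$$\sum_{j=1}^q\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le D/5.\tag{5}$$
We have $dP_{\sigma^j}/dP_\sigma=1+h$, where $h=-2b(y-b)/(1-b^2)$ on tasks with index $j$ and $h=0$ elsewhere. As $|h|\le1/2$, Lemma 4 applies.

Condition on all indices and margins. The posterior mean of $y_i$ is a martingale that starts at $b_i$ and moves only when task $i$ gets a vote. From a value $u\in(-1,1)$ it moves to $(u\pm\theta_i)/(1\pm\theta_iu)$ with probability $(1\pm\theta_iu)/2$, and from $\pm1$ it does not move. The variance of a step is
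$$\theta_i^2(1-u^2)^2/(1-\theta_i^2u^2)\le\theta_i^2.$$
If task $i$ gets $N_i$ votes, the final posterior mean $\bar y_i$ thus satisfies
$$\mathbb E(\bar y_i-b_i)^2\le\min\{1,\theta_i^2\,\mathbb EN_i\}.\tag{6}$$
In the bounds supplied by Lemma 4, task $i$ contributes only for its own index, and it contributes at most
$$5g(\theta_i)^2\min\{1,\theta_i^2\,\mathbb EN_i\}\le\frac D{10}\Big(\frac1m+\frac{\mathbb EN_i}B\Big).$$
Summing over $i$ proves (5). We draw two consequences.

(i) If $q=1$ and $D=L$, no procedure identifies $\sigma$ with probability at least $1-\delta$ for both values of $\sigma$. By Lemma 4, that would need a divergence of at least $L/3$.

(ii) If $D=q$, then for every estimate of $\sigma$ there is a $\sigma$ for which, with probability greater than $1/4$, more than $q/9$ coordinates are wrong. Indeed, (5) and Pinsker's inequality bound the average over $j$ of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})$ by $\sqrt{1/10}<1/3$. For uniform $\sigma$, the expected fraction of wrong coordinates therefore exceeds $\frac12(1-\frac13)=\frac19+\frac89\cdot\frac14$.

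Identify the indices with points shattered by $\mathcal H$. A classifier that gives the wrong sign to a fraction $f$ of these points loses $f\Psi(D)/10$ in accuracy. So (i) forces a loss of $\Psi(L)/10$, and (ii) with $q=d$ forces a loss of $\Psi(d)/90$. By subadditivity, the larger of these is at least $\Psi(d+L)/100$. $\square$

Theorems 2 and 3 identify (1) as the minimax error for both learning and uniform evaluation. Knowing the difficulty of every task would improve it by at most a constant factor.

**Corollary 1.** Consider binary labels, fixed $d$ and $\delta$, and $D=d+L$.

(a) Fix a margin distribution and an average redundancy $N=B/m$. As $m\to\infty$, the minimax error tends to zero if and only if $\theta>0$ almost surely. It is $O(m^{-1/2})$, as with ground-truth labels, if and only if $\Lambda=\mathbb E\theta^{-1}<\infty$.

(b) Assume the Tsybakov condition $P(\theta\le\xi)\le C_T\xi^\gamma$ for $0<\xi\le1$, where $C_T\ge1$ and $\gamma>0$. For small $\epsilon$, the resources necessary and sufficient for worst-case error $\epsilon$ are $m\asymp D\epsilon^{-2}$ and
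$$B\asymp\begin{cases}D\epsilon^{-2},&\gamma>1,\\ D\epsilon^{-2}\ln^2(1/\epsilon),&\gamma=1,\\ D\epsilon^{-2/\gamma},&\gamma<1.\end{cases}$$
The implied constants depend only on $C_T$ and $\gamma$.

*Proof.* Dominated convergence gives $\Psi(D)\to P(\theta=0)$, and monotone convergence gives $\sqrt{m/D}\,\Psi(D)\to1+\Lambda/\sqrt N$. This proves (a). For $z=\sqrt{D/B}\le1$,
$$\mathbb E\min\{1,z/\theta\}=\int_0^1P(\theta<z/v)\,dv\le z+C_Tz^\gamma\int_z^1v^{-\gamma}dv.$$
Equality holds, with $C_T$ replaced by $1$, when $P(\theta\le\xi)=\xi^\gamma$. The right side has order $z$, $z\ln(e/z)$ and $z^\gamma$ in the three cases, which proves (b). $\square$

If $\Lambda<\infty$, tasks are plentiful and $B$ is large, then $B$ votes do the work of order $B/\Lambda^2$ ground-truth labels. In this sense the crowd behaves as if every task had the harmonic-mean margin $1/\Lambda$. Note that $\Lambda$ can be finite when the difficulty $\mathbb E\theta^{-2}$ of [7] is infinite. For $\gamma>1$, the error $B^{-1/2}$ is polynomially smaller than the best error with fixed redundancy [10].

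## 4 Eliminating low-quality workers

### 4.1 Conservative and aggressive conditions

Suppose that $k\ge2$ workers under review have answered the $m$ tasks. Their answers are part of $x$ and are not charged to $B$. As in [3], a worker has low quality if $A(w)\le1/2$. Run the procedure of Theorem 2 with $d=\lceil\log_2k\rceil$.

**Theorem 4.** If $\theta\ge0$, then with probability at least $1-\delta$ we have $\widehat\epsilon\le C\Psi(\ln(k/\delta))$, and the following statements hold.

(a) The conservative condition $\widetilde A(w)\le1/2-\widehat\epsilon$ eliminates no worker with $A(w)>1/2$, and every worker with $A(w)\le1/2-2\widehat\epsilon$.

(b) The aggressive condition $\widetilde A(w)\le1/2+\widehat\epsilon$ eliminates every worker with $A(w)\le1/2$, and none with $A(w)>1/2+2\widehat\epsilon$.

Conversely, fix a margin distribution $\pi$. Suppose that, for all binary task distributions with $\theta\sim\pi$ and all $k$ workers, a procedure does the following with probability at least $1-\delta$: it eliminates every worker with $A(w)\le1/2-\epsilon$ and keeps every worker with $A(w)\ge1/2+\epsilon$. Then $\epsilon\ge\Psi(\ln(k/\delta))/220$.

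*Proof.* A class of $k$ sets has VC dimension at most $\log_2k$, so the first part follows from Theorem 2.

For the converse we use the distributions $P_\sigma$. Take $q=1$ and $D=L$. A worker who always answers $+1$ has accuracy $1/2\pm\Psi(L)/20$, so (i) gives $\epsilon>\Psi(L)/20$.

Now let $q=\lfloor\log_2k\rfloor$. If $q<90$, then $\ln(k/\delta)\le46L$, so $\Psi(\ln(k/\delta))\le7\Psi(L)<140\epsilon$.

Otherwise take $D=q$, and include one worker for each $w\in\{\pm1\}^q$, who answers $w_j$ on tasks with index $j$. This worker has accuracy $1/2+\Psi(q)\langle w,\sigma\rangle/(20q)$. Suppose that $\epsilon\le\Psi(q)/200$. A successful run then keeps every $w$ with $\langle w,\sigma\rangle\ge q/10$ and eliminates every $w$ with $\langle w,\sigma\rangle\le-q/10$.

Estimate $\sigma$ by any $\sigma'$ for which the decisions have this property. If $\sigma$ and $\sigma'$ differ in $r$ places, choose $w$ equal to $\sigma$ in those places, with $|\sum w_j\sigma_j|\le1$ over the remaining ones. Then $\langle w,\sigma\rangle\ge r-1$ and $\langle w,\sigma'\rangle\le1-r$. This worker cannot be both kept and eliminated, so $r<q/10+1\le q/9$ on every successful run. That contradicts (ii).

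Hence $\epsilon>\Psi(q)/200$. Since $\ln k\le q$, we get $\Psi(\ln(k/\delta))\le\Psi(q)+\Psi(L)<220\epsilon$. $\square$

If the margins are positive, the gap between the two conditions tends to zero as $m$ grows, even with one vote per task on average. Sensitivity and specificity can be estimated from the same labels, by adding the sets $\{w(x)=y=l\}$ and $\{y=l\}$ to $\mathcal F$.

### 4.2 Arbitrary relationships among workers

We now drop the margin assumption and let the taskmaster choose whom to ask. Labels are binary. There are countably many sources, each with a nonnegative price. A task specifies $x$, $y$ and, for each source, a distribution of answers on a finite alphabet. Requests are answered independently given the task. These distributions may be point masses, so every joint distribution of the truth and the workers' answers is covered.

Fix a reference distribution $P$ and a worker $w$ under review. A *single-task rule* sees $x$, buys answers on that task adaptively, and produces an output. Its cost is its expected total price under $P$. Rules and procedures may be randomized, may depend on $P$, and must halt almost surely.

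Let $N(\eta)$ be the infimum of the costs of rules that output a label with error at most $\eta$ under $P$, with $\inf\emptyset=\infty$. Put
$$\mathcal S(\eta)=\int_\eta^\infty N(u)\,du.$$
This is the area that lies under the optimal curve of label error against cost and above the level $\eta$.

Write $A_{P'}$ for the accuracy of $w$ under $P'$. Consider procedures on any fixed number of tasks that meet the following requirement for every $P'$ with $1/2\le dP'/dP\le3/2$. With probability at least $1-\delta$, they eliminate $w$ if $A_{P'}\le A_P$ and keep $w$ if $A_{P'}\ge A_P+\epsilon$. When $A_P=1/2$, this is aggressive elimination with tolerance $\epsilon$. Let $B^*$ be the infimum of their expected total prices under $P$.

**Theorem 5.** For every such crowd, reference distribution and worker, and for $0<\epsilon\le1/2$,
$$\frac1{700}\,\mathcal S(8\epsilon)\ \le\ \frac{\epsilon^2B^*}{L}\ \le\ C\ln(1/\epsilon)\,\mathcal S(\epsilon/32).$$
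In general, the factor $\ln(1/\epsilon)$ cannot be replaced by one of smaller order.

*Proof.* Let $s=\mathbb I(w(x)=y)$. Since $w(x)$ is visible, predicting $s$ is equivalent to predicting $y$.

*Lower bound.* Take a procedure that meets the requirement with expected price at most $B$, where $B>0$. Put $\mu=L/(4B)$. For a single-task rule with bounded real output $f$, let $c(f)$ be its cost, $\bar f(t)$ its mean output on the task $t$, and
$$b(f)=\mathbb Ef^2+\mu c(f).$$
Let $\mathcal G$ be the set of functions $h$ of the task with $|h|\le1/2$. It is convex and weakly compact in $L^2(P)$.

We first show that, for every $h\in\mathcal G$ with $\mathbb E[hs]\ge\epsilon$, some rule satisfies
$$2\,\mathbb E[h\bar f]>b(f).\tag{7}$$
If $\mathbb Eh\ne0$, the constant output $f=\mathbb Eh$ does so at no cost. Otherwise the procedure distinguishes $P$ from $(1+h)P$. In the notation of Lemma 4, this gives $\sum_i\mathbb EH_i^2\ge L/3>\mu B$. So for some $i$, $\mathbb EH_i^2$ exceeds $\mu$ times the expected price spent on task $i$. Consider the rule that puts its task in position $i$, simulates the other tasks from $P$, runs the procedure and outputs $f=H_i$. It has $\mathbb E[h\bar f]=\mathbb Ef^2=\mathbb EH_i^2$, so it satisfies (7).

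For a fixed rule, (7) is a weakly open condition on $h$. Hence finitely many rules $f_1,\dots,f_n$ suffice for all such $h$ (with $n=0$ if there is no such $h$). The compact convex set
$$\big\{(\mathbb E[hs],\mathbb E[h\bar f_1],\dots,\mathbb E[h\bar f_n]):h\in\mathcal G\big\}$$
is then disjoint from the closed convex set $\{u:u_0\ge\epsilon,\ u_i\le b(f_i)/2\text{ for }1\le i\le n\}$. Choose a functional $\kappa_0u_0-\sum_{i\ge1}\kappa_iu_i$ whose maximum on the first set is below its infimum on the second. That infimum is finite, so all $\kappa_i\ge0$. The first set contains the origin, so $\kappa_0>0$, and we normalize it to $1$. Evaluating the maximum and the infimum gives
$$\mathbb E\Big|s-\sum_i\kappa_i\bar f_i\Big|+\mathbb Ev+\mu c<2\epsilon,\tag{8}$$
where $v(t)=\sum_i\kappa_i\mathbb E[f_i^2\mid t]$ and $c=\sum_i\kappa_ic(f_i)$. In particular, $c\,\mathbb Ev\le\epsilon^2/\mu$.

We now build labeling rules. For $r>0$, run each rule $f_i$ on the same task an independent $\mathrm{Poisson}(r\kappa_i)$ number of times. Add the outputs and divide by $r$. Given the task, the result has mean $\sum_i\kappa_i\bar f_i$ and variance $v/r$. By (8), this mean is within $1/4$ of $s$ outside a set of tasks of probability at most $8\epsilon$. On the remaining tasks, thresholding at $1/2$ errs with probability at most $16v/r$.

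The majority of three independent repetitions therefore has cost $3cr$ and error at most $8\epsilon+\varphi(r)$, where
$$\varphi(r)=\mathbb E\min\{1,768v^2/r^2\}.$$
Thus $N(8\epsilon+u)\le3c\inf\{r:\varphi(r)\le u\}$ for $u>0$. Since $\varphi$ is nonincreasing, integrating over $u$ gives
$$\mathcal S(8\epsilon)\le3c\int_0^\infty\varphi(r)\,dr=6\sqrt{768}\;c\,\mathbb Ev\le700\,\epsilon^2B/L.$$

*Upper bound.* We may assume that $\mathcal S(\epsilon/32)<\infty$. Let $n=\lceil\log_2(8/\epsilon)\rceil$ and $\zeta>0$. For $1\le i\le n$, choose a labeling rule with error at most $2^{-i}$ and cost at most $N(2^{-i})+\zeta$. Let $s_i$ indicate that its output equals $w(x)$, and put $s_0=0$. Under every permitted $P'$,
$$\mathbb E(s_i-s_{i-1})^2\le5\cdot2^{-i},\qquad|\mathbb Es_n-A_{P'}|<\epsilon/4.$$
Average $s_i-s_{i-1}$ over $\lceil320n2^{-i}/\epsilon^2\rceil$ fresh tasks, and add these $n$ averages. The sum has variance at most $\epsilon^2/64$, so its distance from $A_{P'}$ is less than $\epsilon/2$ with probability at least $3/4$. Its expected price under $P$ is at most
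$$Cn\epsilon^{-2}\sum_i2^{-i}\big(N(2^{-i})+\zeta\big)\le Cn\epsilon^{-2}\big(\mathcal S(\epsilon/32)+\zeta\big).$$
Compare the median of $O(L)$ independent copies with $A_P+\epsilon/2$, and let $\zeta\to0$.

*The logarithm.* Take the model of Section 2 with unit prices and no features. Let $\theta$ be uniform on $[0,1]$, let $y$ be an independent uniform sign, and let $w\equiv+1$. Consider the label $\widehat y(K)$ for an integer $K\ge2$, on a task with $K\theta\ge1$.

For $n\ge(4K/\theta^2)^{2/3}$, the event $\tau(K)>n$ forces $Z_n>n\theta/2$. Lemma 1 then gives $\mathbb E\tau(K)\le CK^2(K\theta)^{-4/3}$. By (3) and Markov's inequality, an error with $\tau(K)\in[k,2k)$ has probability at most $C\min\{(k\theta^2)^{-2},k/K^2\}$. Summing over powers of two bounds the error by $C(K\theta)^{-4/3}$.

When $K\theta<1$ we use the trivial bounds $K^2$ and $1$. Averaging over $\theta$ gives cost $O(K)$ and error $O(1/K)$. Hence $\mathcal S(\epsilon/32)=O(\ln(1/\epsilon))$.

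On the other hand, take a procedure with expected price at most $B$, and let $h=\frac y2\min\{1,\theta^{-1}\sqrt{L/B}\}$. Reveal the margins. By Lemma 4 and (6), the divergence between the transcripts under $P$ and $(1+h)P$ is at most $L/4$. The requirement can therefore hold only if
$$\mathbb E[hs]=\tfrac14\,\mathbb E\min\big\{1,\theta^{-1}\sqrt{L/B}\big\}<\epsilon.$$
As in Corollary 1, this forces $\epsilon^2B/L\ge\ln^2(1/\epsilon)/C$ for small $\epsilon$. $\square$

Theorem 5 shows that, within the stated factors, the relationships among workers, their prices and the features affect the cost of elimination only through the label-error curve. Labeling each task to error $\epsilon$ before judging the worker costs $N(\epsilon)$ per task. The price that is actually needed is roughly the integral of $N$ over the larger error levels, which can be far smaller.

## 5 Conclusion

For independent votes from a pool whose most likely answer is correct, formula (1) gives the minimax error of evaluation, agnostic learning and worker elimination under every distribution of task difficulty. A signed version of sequential majority voting attains it without knowledge of that distribution. For binary labels and arbitrarily related workers, the local cost of elimination is nearly determined by the area under the label-error curve.

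Our procedure needs sequential requests and occasionally spends many votes on one task. We have not optimized its constants, and we make no claim about the time needed to maximize $\widetilde A$ over a large class. Theorem 5 assumes a reference distribution. It remains open to attain its bound efficiently when the relationships among workers must themselves be learned.

## References

1. Sheng V S, Provost F J, Ipeirotis P G. Get another label? Improving data quality and data mining using multiple, noisy labelers. In: Proceedings of KDD, 2008. 614–622
2. Snow R, O'Connor B, Jurafsky D, et al. Cheap and fast—but is it good? Evaluating non-expert annotations for natural language tasks. In: Proceedings of EMNLP, 2008. 254–263
3. Wang W, Zhou Z-H. Crowdsourcing label quality: a theoretical analysis. Sci China Inf Sci, 2015, 58
4. Dawid A P, Skene A M. Maximum likelihood estimation of observer error-rates using the EM algorithm. Appl Stat, 1979, 28: 20–28
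5. Natarajan N, Dhillon I S, Ravikumar P, et al. Learning with noisy labels. In: Advances in Neural Information Processing Systems 26, 2013
6. Chen X, Lin Q, Zhou D. Statistical decision making for optimal budget allocation in crowd labeling. arXiv:1403.3080
7. Khetan A, Oh S. Achieving budget-optimality with adaptive schemes in crowdsourcing. In: Advances in Neural Information Processing Systems 29, 2016
8. Awasthi P, Blum A, Haghtalab N, et al. Efficient PAC learning from the crowd. In: Proceedings of COLT, 2017
9. Cheng C, Asi H, Duchi J. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041
10. Lin W, He R, Liang P, et al. Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663
11. Lee J C H, Valiant P. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In: Proceedings of SODA, 2021
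12. Giles M B, Haji-Ali A-L. Multilevel nested simulation for efficient risk estimation. SIAM/ASA J Uncertain Quantif, 2019, 7: 497–525
13. Giles M B. Multilevel Monte Carlo path simulation. Oper Res, 2008, 56: 607–617
14. Broadie M, Du Y, Moallemi C C. Efficient risk estimation via nested sequential simulation. Manage Sci, 2011, 57: 1172–1194
15. McLeish D. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl, 2011, 17: 301–315
16. Rhee C-H, Glynn P W. Unbiased estimation with square root convergence for SDE models. Oper Res, 2015, 63: 1026–1043
17. Dagum P, Karp R, Luby M, et al. An optimal algorithm for Monte Carlo estimation. SIAM J Comput, 2000, 29: 1484–1496
18. Donoho D L, Liu R C. Geometrizing rates of convergence, III. Ann Stat, 1991, 19: 668–701
19. Impagliazzo R. Hard-core distributions for somewhat hard problems. In: Proceedings of FOCS, 1995. 538–545
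20. Haussler D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J Combin Theory Ser A, 1995, 69: 217–232
21. Klein T, Rio E. Concentration around the mean for maxima of empirical processes. Ann Probab, 2005, 33: 1060–1077

## Appendix A

**Lemma 1.** Fix a task with $\theta\ge0$. Let $S_n$ be the vector of counts after $n$ votes, and let $Z_n=\sqrt2\max_{j\le n}\|S_j-jp\|_2$. Then
$$\mathbb EZ_n^4\le38n^2,\qquad\mathbb EZ_n^2\le7n,\qquad|\Delta_n-n\theta|\le Z_n.$$
If the leader at time $n$ is wrong, then $\Delta_n+n\theta\le Z_n$.

*Proof.* The increments $X$ of $S_n-np$ are independent and centered, with $\|X\|_2^2\le2$ and $\mathbb E\|X\|_2^2\le1$. Expanding the fourth power gives $\mathbb E\|S_n-np\|_2^4\le2n+3n(n-1)\le3n^2$. Doob's inequality yields $\mathbb EZ_n^4\le4(4/3)^4\cdot3n^2\le38n^2$, and the second moment bound follows.

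Sorting coordinates does not increase Euclidean distances, so the gap between the two largest coordinates is $\sqrt2$-Lipschitz. Comparing $S_n$ with $np$ gives the third bound. If the leader is $l\ne y$, then $\Delta_n\le S_n(l)-S_n(y)\le-n\theta+Z_n$. $\square$

**Lemma 2.** Fix a task with $\theta\ge0$ and an integer $K\ge1$. Let $T$ be the first $n$ with $\Delta_n\ge K$ or $n=K^2$, and let $a=\min\{K,1/\theta\}$. Then $Ka/200\le\mathbb ET\le CKa$.

*Proof.* The upper bound is trivial if $K\theta\le1$. Otherwise, for $n\ge2K/\theta$, Lemma 1 gives $\Pr(T>n)\le\Pr(Z_n>n\theta/2)\le C/(n^2\theta^4)$. Hence $\mathbb ET\le1+2K/\theta+C/(K\theta^3)\le CK/\theta$.

For the lower bound, take $n=\lfloor Ka/100\rfloor$. Then $n\theta\le K/100$ and $\Pr(Z_n\ge K/2)\le28n/K^2<1/2$. So $T\ge n+1$ with probability at least $1/2$. $\square$

**Lemma 3.** Let $s>0$.

(a) Let $S$ be a sum of independent variables in $[0,1]$. Each of the inequalities $S\le2\mathbb ES+s$ and $S\ge\mathbb ES/2-s$ fails with probability at most $e^{-s}$.

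(b) Let $\nu_1,\dots,\nu_m$ be independent random signed measures of finite support, with $\|\nu_i\|_1\le b$ and $\sum_i\mathbb E\|\nu_i\|_1^2\le V$. Let $\mathcal F$ be a countable class of measurable sets with VC dimension at most $d$, where $d\ge1$. With probability at least $1-e^{-s}$,
$$Z:=\sup_{F\in\mathcal F}\Big|\sum_i\big(\nu_i(F)-\mathbb E\nu_i(F)\big)\Big|\le C\big(\sqrt{(d+s)V}+bs\big).$$

*Proof.* Part (a) follows from $\mathbb Ee^S\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$.

For (b), symmetrize with independent random signs and condition on the $\nu_i$. Put $\Sigma=\sum_i\|\nu_i\|_1^2$, which we may assume is positive. Let $\nu$ be the probability measure $\Sigma^{-1}\sum_i\|\nu_i\|_1|\nu_i|$. By the Cauchy–Schwarz inequality,
$$\sum_i\big(\nu_i(F)-\nu_i(F')\big)^2\le\Sigma\,\nu(F\triangle F').$$
Haussler's theorem [20] bounds the size of an $\eta$-separated subfamily, for the distance $\nu(F\triangle F')$, by $e(d+1)(2e/\eta)^d$. Dudley's entropy integral then gives $\mathbb EZ\le C\,\mathbb E\sqrt{d\Sigma}\le C\sqrt{dV}$.

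The summands in $Z$ are independent, centered and bounded by $2b$, and for each $F$ their total variance is at most $V$. For such suprema, the inequality of Klein and Rio [21] states that
$$\Pr(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{u^2}{2V+8b\,\mathbb EZ+6bu}\Big),\qquad u>0.$$
This gives (b). $\square$

**Lemma 4.** Let $P'=(1+h)P$, where $h$ is a function of the task with $|h|\le1/2$ and $\mathbb E_Ph=0$. Run a procedure on $m$ tasks. Its transcript $\mathcal T$ consists of the visible parts of the tasks, its internal randomness, and all requests and answers. Let $\mathbb P$ and $\mathbb P'$ be the laws of $\mathcal T$ under $P$ and $P'$, and put $H_i=\mathbb E_P[h(t_i)\mid\mathcal T]$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_{i=1}^m\mathbb E_PH_i^2.$$
If the procedure distinguishes $P$ from $P'$ with both error probabilities at most $\delta$, then $\mathrm{KL}(\mathbb P\|\mathbb P')\ge L/3$.

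*Proof.* Fix the visible parts and the internal randomness. The probability of a possible sequence of answers is a product of $m$ factors, and the $i$-th depends only on $t_i$. The tasks are therefore independent given $\mathcal T$, and
$$\frac{d\mathbb P'}{d\mathbb P}=\mathbb E_P\Big[\prod_i\big(1+h(t_i)\big)\,\Big|\,\mathcal T\Big]=\prod_i(1+H_i).$$
The first claim follows from $\mathbb E_PH_i=0$ and the inequality $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. For the second, data processing and $\delta\le1/4$ give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\Big(L-\ln\frac43\Big)\ge\frac L3.\qquad\square$$
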